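# Exact Limits of Higher Order Kernel Mean Embeddings for Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel mean embedding (KME) of order $n$ records part of the filtration of a stochastic process, and is used to regress the values of decision problems. We determine how much of such a value it captures. Consider multistage control problems with a smooth, strongly convex cost of condition number $\kappa=\coth^2\theta$. If two processes have the same KME of order $n$, their optimal costs differ by a factor of at most $\coth^2(2n\theta)$. For quadratic costs the factor is $\coth^2(2^n\theta)$. Neither constant depends on the horizon or the dimension, and both are sharp for every $n$, every $\kappa$ and every horizon larger than $n$. The order needed for a given accuracy thus grows like $\log\kappa$ for quadratic costs and like $\sqrt\kappa$ for convex ones. The doubling in the quadratic case comes from a combinatorial description of the hierarchy: the KME of order $n$ is equivalent to the moments of the process on branching trees of Horton–Strahler number at most $n$. As a consequence, we obtain the exact worst-case approximation error of higher order distribution regression on processes with their natural filtrations.

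## 1 Introduction

Two stochastic processes can have almost the same law and still lead to very different decisions, because information about the future may arrive at different times. Salvi, Lemercier, Liu, Horvath, Damoulas and Lyons [1] introduced *higher order KMEs* to make this difference visible to kernel methods. The first order embeds the law of the process. Each further order embeds the law of the running conditional embedding of the previous one. They use the second order to learn the value of a decision problem by distribution regression.

In practice the order $n$ is small and the number of time steps $T$ is large, so the embedding loses information. *How far apart can the optimal costs of two processes be if their KMEs of order $n$ agree?*

We answer this question exactly for the two standard classes of well conditioned costs. With $\tanh\theta=\kappa^{-1/2}$ and $T>n$, the answers are as follows.

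| Costs | Worst ratio of values | Worst relative error of the best regressor | Order needed for error $\varepsilon$, large $\kappa$ |
|---|---|---|---|
| Quadratic | $\coth^2(2^n\theta)$ | $1/\cosh(2^{n+1}\theta)$ | $\approx\log_2\big(\tfrac12\sqrt\kappa\log\tfrac2\varepsilon\big)$ |
| Convex | $\coth^2(2n\theta)$ | $1/\cosh(4n\theta)$ | $\approx\tfrac14\sqrt\kappa\log\tfrac2\varepsilon$ |

We first identify the order of a KME with the Horton–Strahler number of a branching experiment (Sec. 3.1). This shows that order $n$ contains $2^n-1$ spectral moments of a quadratic problem, which gives the first row (Sec. 3.2). We then show that the doubling fails for general convex costs, and compute the constant that replaces it (Sec. 3.3). The two classes have the same constant at orders one and two, and separate from order three on. Finally, we transfer both results to distribution regression (Sec. 3.4) and discuss testing, hedging and policy design (Sec. 4).

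### 1.1 Related work

Higher order KMEs are a kernel form of the prediction process of Aldous [2] and the adapted distributions of Hoover and Keisler [3], through the higher rank signatures of [4]. The known comparisons between orders are qualitative. The hierarchy is strict [3]. All orders $n\ge2$ induce the same topology on naturally filtered processes [4, 5]. For general filtrations, order $T$ determines the process, while smaller orders need not determine optimal stopping values [6]. The closest work on regression is [7], which proves universality of the second order kernel on compact sets of naturally filtered processes and points out that the whole space is not compact. Theorem 4 quantifies the error that remains without compactness.

For optimal stopping, Chen and Goldberg [8] obtain an error of $1/(k+1)$ from $k$ levels of nested expectations, at any horizon. For convex problems, progressive hedging [9] and first order methods [10] use one layer of conditional expectations per iteration. Standard convergence rates [11, 12] therefore lead to upper bounds of the form $1+C_\kappa e^{-cn/\sqrt\kappa}$ for our ratio. They give neither its value nor a lower bound. The classical lower bounds for first order methods use quadratic functions [12], and Theorem 2 shows that they fail in the present setting. To our knowledge, only the case $n=1$ of Theorem 2 was known: it is a form of Kantorovich's inequality.

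Several tools come from elsewhere. Bounding a resolvent through its moments is classical [13], and our quadratic example resembles the hierarchical laminates of the theory of composites [14]. The convex bounds follow the performance estimation approach [15] and use the interpolation theorem of [16]. The convex example uses additive secret sharing [17]. Theorem 1 is analogous to the description of Newton iterates by trees of bounded Strahler number [18], and to that of colour refinement by tree counts [19].

## 2 Preliminaries

### 2.1 Filtered processes

A *filtered process* $\mathbf X$ consists of a probability space, a filtration $(\mathcal F_t)_{t=0}^T$ with $\mathcal F_0$ trivial, and an adapted process $X$ with $X_0=0$ and values in a cube $[0,1]^D$, $D\ge1$. We write $\mathcal X$ for the path space and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

As in [4, 6], the filtration may be larger than the one generated by $X$. Such processes are limits of naturally filtered ones, in which an arbitrarily small movement of $X$ carries the extra information. We return to natural filtrations in Sec. 3.4.

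### 2.2 Higher order kernel mean embeddings

Let $\mathcal S$ be the signature of a discrete path in a Hilbert space, augmented with time and a base point [4, Def. 8]. The *predictive KMEs* $Z^k$, the *KME of order $n$*, and the *maximum mean discrepancy (MMD) of order $n$* are

$$Z^0=X,\qquad Z^{k+1}_t=\mathbb E_t\,\mathcal S(Z^k),\qquad \mu^n_{\mathbf X}=\mathbb E\,\mathcal S(Z^{n-1}),\qquad \mathcal D^n(\mathbf X,\mathbf Y)=\|\mu^n_{\mathbf X}-\mu^n_{\mathbf Y}\|.$$

Each $Z^k$ takes values in a compact set that does not depend on $\mathbf X$. On such a set, the map from laws to expected signatures is continuous and injective [4, Thm. 1]. We use only the following consequences, where *fixed* means independent of the process.

* **(P1)** The path $Z^k$ is a fixed function of the path $Z^{k+1}$.
* **(P2)** The conditional law of $Z^k$ given $\mathcal F_t$ is a fixed continuous function of $Z^{k+1}_t$.
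* **(P3)** $\mathcal D^n(\mathbf X,\mathbf Y)=0$ if and only if $Z^{n-1}$ has the same law for both processes.

### 2.3 Control problems

Let $U=U_0\times\dots\times U_T$ be a product of Euclidean spaces, and fix an initial position $e_0\in U_0\setminus\{0\}$. A *convex cost of condition number $\kappa>1$* is a continuous function $c:\mathcal X\times U\to\mathbb R$ such that, for constants with $b/a=\kappa$ and every $x$,

* $c(x,\cdot)$ is $a$-strongly convex and has a $b$-Lipschitz gradient;
* $c(x,\cdot)$ has minimum value $0$, attained at $u=0$.

The cost is *quadratic* if $c(x,u)=\frac12\langle u,H(x)u\rangle$ with $H(x)$ symmetric. The *value* of the problem is

$$v_c(\mathbf X)=\min\{\mathbb E\,c(X,u):\ u\text{ adapted and square integrable},\ u_0=e_0\}.$$

Costs with a random minimiser are treated in Sec. 4.2. Scaling $c$ does not affect ratios of values, so throughout we take

$$a=\tanh\theta,\qquad b=\coth\theta,\qquad ab=1,\qquad \kappa=\coth^2\theta.$$

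Suprema over costs also range over the spaces $U_t$ and over $e_0$.

## 3 What an embedding of order $n$ determines

The proofs of this section's results are in Appendix B.

### 3.1 The order is a Horton–Strahler number

Run the process until some time, split it into two conditionally independent continuations, and repeat on each branch. We describe this experiment by a *timed tree* $\mathfrak t$. It is either a leaf, labelled by a bounded Borel function $f$ on $\mathcal X$ and given root time $T$, or a triple $(t;\mathfrak t_1,\mathfrak t_2)$ whose root time $t$ is at most those of $\mathfrak t_1$ and $\mathfrak t_2$. Put

$$\Phi_f=f(X),\qquad \Phi_{(t;\mathfrak t_1,\mathfrak t_2)}=\mathbb E_t\Phi_{\mathfrak t_1}\cdot\mathbb E_t\Phi_{\mathfrak t_2}.$$

The *tree moment* $\mathbb E\Phi_{\mathfrak t}$ is the expected product of the leaf functions, each evaluated on its own branch.

The *Horton–Strahler number* of a leaf is $1$. If the two subtrees have numbers $s_1$ and $s_2$, the tree has number $\max(s_1,s_2)$ when $s_1\ne s_2$, and $s_1+1$ otherwise. By induction, a tree with number greater than $n$ has at least $2^n$ leaves.

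**Theorem 1.** *$\mathcal D^n(\mathbf X,\mathbf Y)=0$ if and only if $\mathbf X$ and $\mathbf Y$ have the same moments on all timed trees of Horton–Strahler number at most $n$. In particular, $\mu^n_{\mathbf X}$ determines every tree moment with fewer than $2^n$ leaves.*

### 3.2 Quadratic costs

The KME of order $n$ is built from $n-1$ nested conditional expectations. Nevertheless, it determines every chain

$$\mathbb E\big[f_1(X)\,\mathbb E_{t_1}[f_2(X)\cdots\mathbb E_{t_{r-1}}[f_r(X)]\cdots]\big]\tag{1}$$

with $r<2^n$, whatever the order of the times $t_j$. Indeed, (1) is a tree moment with $r$ leaves (Lemma A.1). The spectral moments of a quadratic problem are sums of such chains, which leads to the following result.

**Theorem 2.** *Let $n\ge1$ and $T>n$. Over quadratic costs of condition number $\kappa$,*

$$\max_c\ \max_{\mathcal D^n(\mathbf X,\mathbf Y)=0}\ \frac{v_c(\mathbf X)}{v_c(\mathbf Y)}=\coth^2(2^n\theta).$$

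### 3.3 Convex costs

For first order methods, quadratic functions already force $\sqrt\kappa$ iterations. For KMEs they require exponentially fewer orders than general convex functions.

**Theorem 3.** *Let $n\ge1$ and $T>n$. Over convex costs of condition number $\kappa$,*

$$\sup_c\ \sup_{\mathcal D^n(\mathbf X,\mathbf Y)=0}\ \frac{v_c(\mathbf X)}{v_c(\mathbf Y)}=\coth^2(2n\theta).$$

For the upper bound, we couple the two optimal controls over each of $Z^0,\dots,Z^{n-1}$ and add the resulting convexity inequalities with hyperbolic weights. For the lower bound, we hide a secret behind $n-1$ rounds of secret sharing. The two processes differ only in whether the secret is learnt one step early. We then construct a cost that turns this early knowledge into the largest possible saving.

The upper bounds in Theorems 2 and 3 hold for every $T$. For $T\le n$ the embedding determines the process [6], and the ratio is $1$.

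### 3.4 Higher order distribution regression

Fix $\sigma>0$, and let $\mathcal H_n$ be the reproducing kernel Hilbert space of the kernel $\exp(-\mathcal D^n(\mathbf X,\mathbf Y)^2/\sigma)$ used in [1]. The best uniform relative error for the target $v_c$ is

$$\operatorname{err}_n(c)=\inf_{F\in\mathcal H_n}\ \sup_{\mathbf X}\left|\frac{F(\mathbf X)}{v_c(\mathbf X)}-1\right|,$$

where the supremum is over processes *with their natural filtrations*.

**Theorem 4.** *Let $n\ge1$ and $T>n$. Over costs of condition number $\kappa$,*

$$\sup_{c\text{ quadratic}}\operatorname{err}_n(c)=\frac1{\cosh(2^{n+1}\theta)},\qquad \sup_{c\text{ convex}}\operatorname{err}_n(c)=\frac1{\cosh(4n\theta)}.$$

These are approximation errors, so more training data cannot reduce them. The lower bounds apply to every regressor that is a uniformly continuous function of $\mu^n_{\mathbf X}$.

## 4 Applications

### 4.1 Testing with branching samples

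Suppose that a two-sample test observes independent repetitions of a fixed branching experiment with fewer than $2^n$ leaves. By Theorem 1, it cannot distinguish two processes with $\mathcal D^n=0$, however many repetitions it receives.

The number $2^n$ is sharp. The extremal pair of Theorem 2 differs on a tree with $2^n$ leaves, since otherwise the proof of that theorem would bound its ratio by the smaller number $\coth^2((2^n+1)\theta)$.

### 4.2 Liquidation and hedging

In a liquidation problem in the style of [20], $u_t$ is an inventory and

$$c(x,u)=\sum_{t=1}^T\phi_t(x,u_t-u_{t-1})+\sum_{t=0}^T\psi_t(x,u_t).$$

Suppose that the trading costs $\phi_t$ have curvature in $[0,L]$, the holding costs $\psi_t$ have curvature in $[\lambda_-,\lambda_+]$, and all have minimum value $0$ at $0$. Then we may take $\kappa=(\lambda_++4L)/\lambda_-$, for any number of dates and assets.

Theorem 4 gives the smallest order that guarantees a relative error of $1\%$ for all costs of a given condition number and all horizons.

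| $\kappa$ | Quadratic costs | Convex costs |
|---|---|---|
| $10^2$ | 5 | 14 |
| $10^4$ | 9 | 133 |

In hedging and tracking problems, the ideal control depends on the path. This costs at most one more order.

**Corollary 5.** *Replace the condition on the minimum in Sec. 2.3 by $c\ge0$. If $n\ge2$ and $\mathcal D^n(\mathbf X,\mathbf Y)=0$, then $v_c(\mathbf X)\le\coth^2((2n-2)\theta)\,v_c(\mathbf Y)$. If every $c(x,\cdot)$ is a polynomial of degree two, then $2n-2$ can be replaced by $2^n-2$.*

### 4.3 Predictive KMEs as state variables

Consider a controller who observes only $Z^{n-1}$. By (P2), the processes $Z^0,\dots,Z^{n-1}$ are adapted to this smaller filtration. By the tower property, they are also its predictive KMEs. Passing to the smaller filtration therefore leaves $\mu^n$ unchanged.

By Theorems 2 and 3, this controller comes within a factor $\coth^2(2n\theta)$ of the fully informed optimum, and within $\coth^2(2^n\theta)$ for quadratic costs. The same state variable works for all costs at once.

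## 5 Conclusion

The order of a KME is the Horton–Strahler number of the branching experiments it encodes. For quadratic control problems, each additional order doubles the argument of the sharp bound $\coth^2(\cdot)$. For convex problems, it adds $2\theta$. The same constants determine the worst-case approximation error of higher order distribution regression, at every horizon larger than the order.

## 6 Future work

The convex examples use control spaces of very large dimension. We do not know the sharp constants for scalar controls, or for the additive costs of Sec. 4.2. We also do not claim that Corollary 5 is sharp.

Our results concern exact embeddings. Choosing the order from data would require balancing these errors against the error of estimating $\mu^n$ from sample paths.

## References

[1] C. Salvi, M. Lemercier, C. Liu, B. Horvath, T. Damoulas, T. Lyons. Higher order kernel mean embeddings to capture filtrations of stochastic processes. *NeurIPS*, 2021.

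[2] D. Aldous. *Weak convergence and the general theory of processes*. Unpublished monograph, 1981.

[3] D. Hoover, H. J. Keisler. Adapted probability distributions. *Trans. Amer. Math. Soc.*, 1984.

[4] P. Bonnier, C. Liu, H. Oberhauser. Adapted topologies and higher rank signatures. arXiv:2005.08897.

[5] J. Backhoff-Veraguas, D. Bartl, M. Beiglböck, M. Eder. All adapted topologies are equal. *Probab. Theory Related Fields*, 2020.

[6] D. Bartl, M. Beiglböck, G. Pammer. The Wasserstein space of stochastic processes. arXiv:2104.14245. Numbering refers to the version of April 2021.

[7] B. Horvath, M. Lemercier, C. Liu, T. Lyons, C. Salvi. Optimal stopping via distribution regression: a higher rank signature approach. arXiv:2304.01479.

[8] Y. Chen, D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

[9] R. T. Rockafellar, R. J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.*, 1991.

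[10] J. Zhang, P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint, 2025.

[11] P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 2017.

[12] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] G. Golub, G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.

[14] G. Milton. *The Theory of Composites*. Cambridge University Press, 2002.

[15] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.

[16] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017. arXiv:1502.05666.

[17] E. Karnin, J. Greene, M. Hellman. On secret sharing systems. *IEEE Trans. Inform. Theory*, 1983.

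[18] J. Esparza, S. Kiefer, M. Luttenberger. Newtonian program analysis. *J. ACM*, 2010.

[19] Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.

[20] R. Almgren, N. Chriss. Optimal execution of portfolio transactions. *J. Risk*, 2001.

[21] A. Christmann, I. Steinwart. Universal kernels on non-standard input spaces. *NeurIPS*, 2010.

# Appendix

Part A sets up the optimality conditions and states three lemmas. Part B proves the results of the main text.

## A Auxiliary results

Let $P$ be the orthogonal projection of $L^2(\Omega;U)$ given by $(Pu)_0=0$ and $(Pu)_t=\mathbb E_tu_t$ for $t\ge1$. Put $e=(e_0,0,\dots,0)$, so that $Pe=0$. The admissible controls form the affine space $e+\operatorname{ran}P$. By strong convexity there is a unique optimal control $u$, characterised by

$$u-e\in\operatorname{ran}P,\qquad w:=\nabla_uc(X,u)\in\ker P.\tag{2}$$

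**Lemma A.1 (chains).** *The chain (1) is the moment of a timed tree with $r$ leaves. The tree depends only on the $f_j$ and $t_j$.*

*Proof.* Let $W$ be the random variable inside the outer expectation. We construct a tree $\mathfrak t$ with root time $\min_jt_j$ such that $\mathbb E_tW=\mathbb E_t\Phi_{\mathfrak t}$ for all $t$ up to that time. For $r=1$, take a leaf.

Otherwise, let $t_j$ be a smallest time. Let $W_1$ and $W_2$ be the corresponding variables formed from $f_1,\dots,f_j$ and from $f_{j+1},\dots,f_r$. The factor $\mathbb E_{t_j}W_2$ can be taken out of every $\mathbb E_{t_i}$ with $i<j$, so $W=W_1\,\mathbb E_{t_j}W_2$. By induction,

$$\mathbb E_{t_j}W=\mathbb E_{t_j}W_1\cdot\mathbb E_{t_j}W_2=\Phi_{(t_j;\mathfrak t_1,\mathfrak t_2)}.\qquad\square$$

**Lemma A.2 (hiding).** *Let $\mathbf X^+$ and $\mathbf X^-$ consist of the same process $X$ on the same probability space, with filtrations that differ only at time $1$. Then $\mathcal D^1(\mathbf X^+,\mathbf X^-)=0$. For $n\ge2$, suppose that there are $\sigma$-algebras $\sigma(X)\subset\mathcal G_0\subset\dots\subset\mathcal G_{n-1}$ such that*

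1. *for $t\ge2$ and $k\le n-2$, $\mathbb E_t$ maps $\mathcal G_k$-measurable variables to $\mathcal G_{k+1}$-measurable ones;*
2. *$\mathcal G_{n-2}$ is independent of $\mathcal F_1^+$ and of $\mathcal F_1^-$.*

*Then $\mathcal D^n(\mathbf X^+,\mathbf X^-)=0$.*

*Proof.* We claim that, for $k\le n-1$, the path $Z^k$ is the same for both filtrations and is $\mathcal G_k$-measurable. This holds for $k=0$. Suppose it holds for some $k\le n-2$. By (2) of the lemma, $Z^{k+1}_t=\mathbb E\,\mathcal S(Z^k)$ for $t\le1$ in both filtrations. For $t\ge2$ the filtrations agree, and condition 1 gives the measurability. $\square$

**Lemma A.3 (interpolation, [16, Thm. 4]).** *Let $ab=1$. For a triple $z=(u,w,f)\in U\times U\times\mathbb R$, put*

$$A(z)=2(b-a)f-|u|^2-|w|^2+2a\langle u,w\rangle,$$
$$B(z)=2b\langle u,w\rangle-|u|^2-|w|^2-2(b-a)f.$$

*A finite set of triples consists of points, gradients and values of an $a$-strongly convex function with $b$-Lipschitz gradient if and only if every ordered pair $z,z'$ in it satisfies*

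$$A(z)+B(z')\ge2\langle bu-w,\ w'-au'\rangle.\tag{3}$$

Inequality (3) is a rearrangement of the condition in [16], which for $ab=1$ reads

$$f-f'-\langle w',u-u'\rangle\ge\frac{|w-w'|^2+|u-u'|^2-2a\langle w-w',u-u'\rangle}{2(b-a)}.$$

In the examples below, $T=n+1$ and $X$ takes finitely many values $x_j$. It suffices to define the cost at these values. Indeed, a continuous partition of unity with $\chi_j(x_j)=1$ gives an extension $\sum_j\chi_j(x)c(x_j,u)$ in the same class. For larger $T$, keep the process and the filtration constant after time $n+1$. Unspecified control spaces are $\{0\}$.

## B Proofs

### B.1 Proof of Theorem 1

Let $\mathcal R_k$ be the class of expressions

$$\Psi=f(X)\prod_{j=1}^r\mathbb E_{t_j}\Phi_{\mathfrak s_j},\qquad t_1\le\dots\le t_r,$$

where $f$ is bounded and Borel, and each $\mathfrak s_j$ has Horton–Strahler number at most $k$ and root time at least $t_j$. For $k=0$ the product is empty. The class $\mathcal R_k$ is closed under multiplication.

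Associate with $\Psi$ the tree $\mathfrak t=(t_1;\mathfrak s_1,(t_2;\mathfrak s_2,\dots(t_r;\mathfrak s_r,f)\dots))$. The tower property gives

$$\mathbb E_t\Psi=\mathbb E_t\Phi_{\mathfrak t}\quad\text{for all $t$ up to the root time of }\mathfrak t.\tag{4}$$

The trees obtained in this way are exactly those of number at most $k+1$, up to exchanging subtrees. Attaching side trees of number at most $k$ to a path cannot give a number above $k+1$. Conversely, in a tree of number at most $k+1$, descend from the root by always choosing a child of largest number. Every side tree then has number at most $k$.

Thus the tree moments in the theorem are the numbers $\mathbb E\Psi$ with $\Psi\in\mathcal R_{n-1}$.

*Necessity.* Every $\Psi\in\mathcal R_k$ is a fixed Borel function of $Z^k$. This follows by induction from (P1) and (P2), because (4) expresses each factor as $\mathbb E_{t_j}\Psi_j$ with $\Psi_j\in\mathcal R_{k-1}$. Now apply (P3).

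*Sufficiency.* If $\Psi\in\mathcal R_k$, then $\mathbb E_t\Psi\in\mathcal R_{k+1}$ for every $t$: take out the factors with $t_j<t$ and apply (4) to the rest.

We claim that $Z^k$ is a fixed Borel function of a countable family $(\Psi_i)$ in $\mathcal R_k$. For $k=0$, use the coordinates of $X$. Given the family for $k$, we may assume it is closed under products. Each $\Psi_i$ is bounded by a fixed constant, so the conditional law of $(\Psi_i)$ given $\mathcal F_t$ is a fixed Borel function of the moments $(\mathbb E_t\Psi_i)$. Hence so is $Z^{k+1}_t$, which proves the claim for $k+1$.

If the expectations of $\mathcal R_{n-1}$ agree for two processes, the family for $k=n-1$ has the same mixed moments, and therefore the same law, for both. So does $Z^{n-1}$, and (P3) applies. $\square$

### B.2 Proof of Theorem 2

**Upper bound.** Let $H$ denote multiplication by $H(X)$, and let $G$ be the restriction of $(I-P)H^{-1}$ to $\ker P$. It is self-adjoint, with spectrum in $[1/b,1/a]=[a,b]$. By (2), $Gw=e$. If $\nu$ is the spectral measure of $G$ at $e$, then

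$$2v_c=\langle u,w\rangle=\langle e,G^{-1}e\rangle=\int_a^b\lambda^{-1}\,\nu(d\lambda).$$

The mass of $\nu$ is $|e|^2$. For $k\ge1$, its $k$th moment is

$$\langle e,H^{-1}(I-P)H^{-1}\cdots(I-P)H^{-1}e\rangle,$$

with $k$ factors $H^{-1}$. In coordinates, this is a fixed linear combination of chains (1) with $r\le k$. Put $m=2^n$. By Lemma A.1 and Theorem 1, the measures for $\mathbf X$ and $\mathbf Y$ have the same moments of degree less than $m$.

Let $C_m$ be the Chebyshev polynomial of degree $m$, and set

$$R(\lambda)=C_m\Big(\frac{a+b-2\lambda}{b-a}\Big)\Big/C_m\Big(\frac{a+b}{b-a}\Big).$$

Since $(a+b)/(b-a)=\cosh2\theta$, we have $|R|\le\eta:=1/\cosh(2m\theta)$ on $[a,b]$. The function $(1-R(\lambda))/\lambda$ is a polynomial of degree $m-1$, and it lies between $(1-\eta)/\lambda$ and $(1+\eta)/\lambda$. Integrating it against both measures gives

$$\frac{v_c(\mathbf X)}{v_c(\mathbf Y)}\le\frac{1+\eta}{1-\eta}=\coth^2(m\theta).$$

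**The extremal processes.** Take independent uniform signs $\xi_\alpha$ indexed by binary words of length $|\alpha|<n$, and write $\Xi_j=(\xi_\alpha)_{|\alpha|=j}$. Give each word of length at most $n$ a type, by

$$\epsilon_{\alpha0}=\xi_\alpha,\qquad \epsilon_{\alpha1}=-\xi_\alpha,\qquad \epsilon_\varnothing=\pm\ \text{ for }\mathbf X^\pm.$$

For $0\le j<n$, let $\mathcal F_{j+1}$ reveal $\Xi_0,\dots,\Xi_{j-1}$, together with those $\xi_\alpha$ for which $|\alpha|=j$ and $\epsilon_\alpha=+$. Let $\mathcal F_{n+1}$ reveal everything. Put $X_t=0$ for $t\le n$, and let $X_{n+1}$ be an injective encoding of $\Xi_{n-1}$.

The two filtrations differ only at time $1$. Apply Lemma A.2 with $\mathcal G_k=\sigma(\Xi_{n-1-k},\dots,\Xi_{n-1})$. For $j\ge1$, a function of $\Xi_j,\dots,\Xi_{n-1}$ is independent of $\mathcal F_t$ when $t\le j$. When $t>j$, its conditional expectation depends only on $\Xi_{j-1},\dots,\Xi_{n-1}$. Both hypotheses hold, so $\mathcal D^n(\mathbf X^+,\mathbf X^-)=0$.

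**The extremal cost.** Let $U_0=\mathbb R$ and $e_0=1$. At time $j+1$ there is one scalar control $u_\alpha$ for each word of length $j<n$. Let $y_\varnothing$ be the time-zero coordinate of the control, and define

$$y_{\alpha0}=\frac{y_\alpha+u_\alpha}{\sqrt2},\qquad y_{\alpha1}=\frac{y_\alpha-u_\alpha}{\sqrt2},\qquad c=\frac12\sum_{|\alpha|=n}h_0^{\epsilon_\alpha}y_\alpha^2,$$

with $h_0^+=a$ and $h_0^-=b$. The coefficients are functions of $X$, and the map $u\mapsto(y_\alpha)_{|\alpha|=n}$ is orthogonal. So $c$ is a quadratic cost of condition number $\kappa$.

We show by backward induction that the optimal cost, given $\Xi_0,\dots,\Xi_{j-1}$ and the controls up to time $j$, is $\frac12\sum_{|\alpha|=j}h_{n-j}^{\epsilon_\alpha}y_\alpha^2$. The minimisation at time $j+1$ separates over $\alpha$. A node of type $+$ knows which child has which coefficient. A node of type $-$ does not, and its best choice is $u_\alpha=0$. The two minima give

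$$h_{k+1}^+=\frac{2h_k^+h_k^-}{h_k^++h_k^-},\qquad h_{k+1}^-=\frac{h_k^++h_k^-}2.$$

Hence $h_k^+=\tanh(2^k\theta)$ and $h_k^-=\coth(2^k\theta)$. As $v_c(\mathbf X^\pm)=h_n^\pm/2$, the ratio is $\coth^2(2^n\theta)$. $\square$

### B.3 Proof of Theorem 3: upper bound

Consider two processes with $\mathcal D^n=0$. Let $v,u,w,P$ be the value, optimal control, gradient and projection of one, and $v',u',w',P'$ those of the other. Put

$$\tau=\tanh(2n\theta),\qquad l_k=\tanh((2n-2k-1)\theta)\quad(0\le k<n),\qquad l_n=0.$$

We prove that $\tau^{-1}v-\tau v'\ge0$.

**Step 1: a common chain of subspaces.** For $k<n$, let $\mathcal L_k$ be the space of square integrable $U$-valued functions of $Z^k$. By (P1) and (P3), these spaces increase and can be identified for the two processes. Glue the two $L^2$ spaces along $\mathcal L_{n-1}$, taking their remaining parts to be orthogonal. Call the resulting Hilbert space $\mathcal M_n$, and let $Q_k$ be the projection onto $\mathcal L_k$.

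By (P2), for $1\le k<n$ the projections $P$ and $P'$ agree on $\mathcal L_{k-1}$ and map it into $\mathcal L_k$. Put

$$\mathcal M_0=\mathbb Re,\qquad \mathcal M_k=\overline{\mathcal L_{k-1}+P\mathcal L_{k-1}}\quad(1\le k<n).$$

Then

$$\mathcal M_0\subset\mathcal L_0\subset\mathcal M_1\subset\dots\subset\mathcal M_{n-1}\subset\mathcal L_{n-1}\subset\mathcal M_n.$$

For $k<n$, both $P$ and $P'$ preserve $\mathcal M_k$ and agree on it. Being self-adjoint, they commute with the projection onto $\mathcal M_k$.

Call $\mathcal M_k\ominus\mathcal M_{k-1}$ the $k$th *block*, for $1\le k\le n$. From (2) we obtain three facts.

* **(a)** The components of $u$ and $u'$ in $\mathcal M_0$ both equal $e$.
* **(b)** In a block with $k<n$, the components of $u$ and $u'$ are orthogonal to those of both $w$ and $w'$.
* **(c)** In block $n$, the component of $u$ is orthogonal to that of $w$, and the component of $u'$ is orthogonal to that of $w'$.

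**Step 2: convexity inequalities.** Put $\bar A=\mathbb EA(u,w,c(X,u))$, and let $\bar B$ be the corresponding expectation of $B$ for the primed process. Applying (3) against the triple $(0,0,0)$ shows that $\bar A,\bar B\ge0$.

For $k<n$, couple $(u,w)$ and $(u',w')$ conditionally independently over a common copy of $Z^k$. The two paths $X$ then coincide, so (3) holds almost surely. Taking expectations,

$$\bar A+\bar B\ge2\langle bu-w,\ Q_k(w'-au')\rangle.$$

Let $\Lambda=\sum_{k<n}(l_k-l_{k+1})Q_k$. The weights are positive and sum to $l_0\le\tau\le\tau^{-1}$. Therefore

$$\tau^{-1}\bar A+\tau\bar B\ge2\langle bu-w,\ \Lambda(w'-au')\rangle.\tag{5}$$

Split block $k$ into the *lower layer* $\mathcal L_{k-1}\ominus\mathcal M_{k-1}$ and the *upper layer* $\mathcal M_k\ominus\mathcal L_{k-1}$. The operator $\Lambda$ equals $l_{k-1}$ on the first and $l_k$ on the second. It equals $l_0$ on $\mathcal M_0$, which we count as one more layer.

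Define the pairs

$$p=(\tau^{-1/2}u,\ \tau^{1/2}u'),\qquad q=(\tau^{1/2}w',\ \tau^{-1/2}w).$$

For a $2\times2$ matrix $M$, write $M[p,q]=\sum_{i,j}M_{ij}\langle p_i,q_j\rangle$. Expanding (5) gives

$$2(b-a)(\tau^{-1}v-\tau v')\ge\sum_{\text{layers}}\big(N_l[p,p]+N_l[q,q]+2J_l[p,q]\big),\tag{6}$$

where each term uses the components of $p,q$ and the value $l$ of $\Lambda$ on that layer, and

$$N_l=\begin{pmatrix}1&-l\\-l&1\end{pmatrix},\qquad J_l=\begin{pmatrix}bl&-a\\-b&al\end{pmatrix}.$$

**Step 3: positivity.** If $E$ is symmetric and $-N\preceq E\preceq N$, then

$$N[p,p]+N[q,q]+2E[p,q]=\tfrac12(N+E)[p+q,p+q]+\tfrac12(N-E)[p-q,p-q]\ge0.\tag{7}$$

We use (a), (b) and (c) to bring every term of (6) into this form.

*The layer $\mathcal M_0$.* Here $l=l_0$, and $p_2=\tau p_1$ by (a). The subtraction formula for $\tanh$ gives $\tau-l=a(1-l\tau)$. Hence

$$J_l[p,q]=-(1-l\tau)\langle p_1,q_1\rangle-(\tau-l)\langle p_1,q_2\rangle=-N_l[p,q],$$

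and (7) applies with $E=-N_l$.

*Blocks with $1\le k<n$.* Write $s=l_{k-1}$, $t=l_k$ and $\delta=s-t$. By (b), adding the same matrix to $J_s$ and $J_t$ does not change the total over the block. Add $N_s-J_s$. The lower layer then has $E=N_s$, and the upper layer has $E=N_s-\delta\operatorname{diag}(b,a)$. For the latter,

$$N_t-E=\delta\begin{pmatrix}b&1\\1&a\end{pmatrix}\succeq0,\qquad N_t+E=\begin{pmatrix}2-\delta b&-(s+t)\\-(s+t)&2-\delta a\end{pmatrix}.$$

We have $\delta=(1-st)\tanh2\theta$ and $a+b=2\coth2\theta$. So the last matrix has determinant $4(1-st)-2\delta(a+b)=0$ and trace $2+2st>0$. Thus (7) applies to both layers.

*Block $n$.* The values of $l$ are $a$ and $0$. By (c), we may replace the entry $-b$ by $-a$ in both $J_a$ and $J_0$. The resulting matrices satisfy

$$0\preceq\begin{pmatrix}1&-a\\-a&a^2\end{pmatrix}\preceq N_a,\qquad -N_0\preceq\begin{pmatrix}0&-a\\-a&0\end{pmatrix}\preceq N_0.$$

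So (7) applies again. The right side of (6) is nonnegative, and $v'\le\coth^2(2n\theta)\,v$. $\square$

### B.4 Proof of Theorem 3: lower bound

**Step 1: the processes.** Fix $d\ge2$. Define finite abelian groups by $\Gamma_{n-1}=\mathbb Z_d$ and $\Gamma_{k-1}=\Gamma_k^{\,d-1}$. Take independent uniform variables

$$s_k\in\Gamma_k\quad(0\le k<n),\qquad i_k\in\{1,\dots,d\}\quad(1\le k<n).$$

For $1\le k<n$, form $\ell_k\in\Gamma_k^{\,d}$ from the list $s_{k-1}$ by inserting, at position $i_k$, the element that makes the entries sum to $s_k$. The map $(s_{k-1},s_k,i_k)\mapsto(\ell_k,i_k)$ is a bijection. Hence $\ell_k$ and $i_k$ are independent of each other and of the remaining variables $s_j$ and $i_j$.

Let $\mathcal F_1^+=\sigma(s_{n-1})$, and let $\mathcal F_1^-$ be trivial. For both processes, put

$$\mathcal F_{n+1-k}=\sigma\big(\ell_k,\ (i_j,s_j)_{j>k}\big)\qquad(1\le k<n),$$

and let $\mathcal F_{n+1}$ reveal everything. These are filtrations because $s_k$ is the sum of the entries of $\ell_k$. Put $X_t=0$ for $t\le n$, and let $X_{n+1}$ be an injective encoding of $(i_1,\dots,i_{n-1},s_0)$.

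Apply Lemma A.2 with $\mathcal G_k=\sigma(i_1,\dots,i_{n-1},s_0,\dots,s_k)$. Conditioning on $\mathcal F_{n+1-j}$ integrates out $i_1,\dots,i_j$ and $s_0,\dots,s_{j-2}$, with $\ell_j$ held fixed. For a $\mathcal G_k$-measurable variable there are two cases.

* If $j\ge k+2$, the result depends only on $i_{j+1},\dots,i_{n-1}$.
* If $j\le k+1$, it depends only on these indices, on $\ell_j$, and on $s_{j+1},\dots,s_k$.

In both cases it is $\mathcal G_{k+1}$-measurable. Also, $\mathcal G_{n-2}$ is independent of $s_{n-1}$. Thus $\mathcal D^n(\mathbf X^+,\mathbf X^-)=0$.

**Step 2: feature vectors.** Let $U_0=\mathbb R$, $e_0=1$ and $g_0=e$. Let $U_1=\mathbb R^{\Gamma_{n-1}}$, and let $f_n$ be its basis vector indexed by $s_{n-1}$. For $1\le k<n$, let $U_{n+1-k}$ have an orthonormal basis $\mathbf e_{S,y}$, indexed by $S\subset\{1,\dots,d\}$ and $y\in\Gamma_k^S$. Define the random unit vectors

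$$f_k=2^{(1-d)/2}\sum_{S\not\ni i_k}\mathbf e_{S,\ell_k|_S},\qquad g_k=2^{(1-d)/2}\sum_{S\ni i_k}\mathbf e_{S,\ell_k|_S}.$$

Set $f_0=g_n=0$. For $1\le k<n$, the sum $g_k+f_k$ depends only on $\ell_k$, so it is adapted. The difference is almost conditionally centred, and so is $f_n$ under $\mathbf X^-$:

$$|\mathbb E_{n+1-k}(g_k-f_k)|^2=2^{1-d}\sum_S\Big(\frac{2|S|}d-1\Big)^2=\frac2d,\qquad |\mathbb Ef_n|^2=\frac1d.\tag{8}$$

Take two outcomes $\omega,\omega'$ with the same value of $X$. They have the same indices $i_k$. So the only inner products between their feature vectors that can be nonzero are

$$F_k=\langle f_k(\omega),f_k(\omega')\rangle,\qquad G_k=\langle g_k(\omega),g_k(\omega')\rangle.$$

For $1\le k\le n$ we have $F_k\ge0$, with $F_k=1$ if $s_{k-1}=s'_{k-1}$. For $1\le k<n$ we have $G_k=F_k\,\mathbf 1\{\ell_k(i_k)=\ell'_k(i_k)\}$.

We claim that, for all $\lambda_0\ge\dots\ge\lambda_{n-1}\ge0$,

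$$\sum_{k=0}^{n-1}\lambda_k(G_k-F_{k+1})\le0,\qquad\text{with equality if }\omega=\omega'.\tag{9}$$

If $\omega=\omega'$, every term vanishes. Otherwise, let $j\ge1$ be the first index with $s_j\ne s'_j$. For $k<j$ we have $G_k=F_{k+1}=1$. The lists $\ell_j$ and $\ell'_j$ agree outside position $i_j$ and have different sums, so $G_j=0$. The sum in (9) therefore equals

$$\sum_{k=j+1}^{n-1}(\lambda_kG_k-\lambda_{k-1}F_k)-\lambda_{n-1}F_n,$$

which is nonpositive because $0\le G_k\le F_k$.

**Step 3: the cost.** For $0\le k\le n$, put $m_k=2(n-k)\theta$ and

$$(x_k^+,y_k^+)=\frac{(\cosh m_k,\ \sinh m_k)}{\cosh m_0},\qquad (x_k^-,y_k^-)=\frac{(\sinh m_k,\ \cosh m_k)}{\sinh m_0}.$$

Define the intended controls and gradients by

$$u^\pm=\sum_{k=0}^nx_k^\pm(g_k+f_k),\qquad w^\pm=\sum_{k=0}^ny_k^\pm(g_k-f_k).$$

Since $x_0^\pm=1$ and $x_n^-=0$, the control $u^\pm$ is admissible for $\mathbf X^\pm$. Since $x_n^\pm y_n^\pm=0$, we have $\langle u^\pm,w^\pm\rangle=y_0^\pm$ at every outcome.

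Put $r_k=m_k-\theta=m_{k+1}+\theta$. The addition formulas give

$$bu^\pm-w^\pm=\sum_{k<n}\beta_k^\pm(g_k+f_{k+1}),\qquad w^\pm-au^\pm=\sum_{k<n}\gamma_k^\pm(g_k-f_{k+1}),$$

where

$$\beta_k^+=\frac{\cosh r_k}{\sinh\theta\cosh m_0},\qquad \gamma_k^+=\frac{\sinh r_k}{\cosh\theta\cosh m_0},$$
$$\beta_k^-=\frac{\sinh r_k}{\sinh\theta\sinh m_0},\qquad \gamma_k^-=\frac{\cosh r_k}{\cosh\theta\sinh m_0}.$$

All four sequences are positive and decreasing in $k$.

Fix a value $x$ of $X$. Consider the triple $(0,0,0)$ together with all triples

$$\big(u^\pm(\omega),\ w^\pm(\omega),\ \tfrac12y_0^\pm\big),\qquad X(\omega)=x.$$

Each has value $\frac12\langle u,w\rangle$. Hence $A=B=\langle bu-w,w-au\rangle$, and this is $0$ by the equality case of (9). For two nonzero triples, with any choice of signs, the right side of (3) is $2\sum_k\beta_k\gamma_k(G_k-F_{k+1})$. This is nonpositive by (9). If either triple is zero, the right side vanishes.

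By Lemma A.3, there is a convex cost of condition number $\kappa$ such that, at every outcome,

$$c(X,u^\pm)=\tfrac12y_0^\pm,\qquad \nabla_uc(X,u^\pm)=w^\pm.$$

**Step 4: the values.** Admissibility of $u^+$ gives $v_c(\mathbf X^+)\le\frac12\tanh(2n\theta)$. Let $P$ be the projection for $\mathbf X^-$. For any control $u$ admissible for that process, strong convexity gives

$$\mathbb Ec(X,u)\ge\tfrac12y_0^-+\langle Pw^-,u-u^-\rangle+\tfrac a2\|u-u^-\|^2\ge\tfrac12\coth(2n\theta)-\frac{\|Pw^-\|^2}{2a}.$$

By (8), $\|Pw^-\|^2\le\frac2d\sum_{k=1}^n(y_k^-)^2$, and the $y_k^-$ do not depend on $d$. Thus

$$\liminf_{d\to\infty}\frac{v_c(\mathbf X^-)}{v_c(\mathbf X^+)}\ge\coth^2(2n\theta).\qquad\square$$

### B.5 Proof of Theorem 4

Let $m=2^n$ for quadratic costs and $m=2n$ for convex costs. Put $\rho=\coth^2(m\theta)$ and $\eta=(\rho-1)/(\rho+1)=1/\cosh(2m\theta)$.

We use two published results.

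* Filtered processes in the cube, identified when their adapted Wasserstein distance $\mathcal{AW}$ vanishes, form a compact metric space. The laws of the prediction processes, and hence $\mu^n$, are continuous on it [6, Thms. 1.2 and 1.7, Lemma 3.3, Secs. 3.2 and 4].
* The reproducing kernel Hilbert space of a Gaussian kernel on a compact subset of a separable Hilbert space is dense in the continuous functions on that subset [21, Thm. 2.2].

**Continuity of $v_c$.** An optimal control satisfies $a|u_{\le t}|^2\le b|u_{<t}|^2$ for $t\ge1$. Otherwise, setting $u_t,\dots,u_T$ to zero on the event where this fails would lower the cost. So $|u|\le\kappa^{T/2}|e|$.

Let $u$ be optimal for $\mathbf X$, and let $\pi$ be a bicausal coupling of $\mathbf X$ and $\mathbf Y$. The control $\mathbb E_\pi[u\mid\mathcal F_T^{\mathbf Y}]$ is admissible for $\mathbf Y$ [6, Lemma 2.2]. Jensen's inequality gives

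$$v_c(\mathbf Y)-v_c(\mathbf X)\le\mathbb E_\pi[c(Y,u)-c(X,u)].$$

Since $c$ is uniformly continuous on compact sets, and the two processes can be exchanged, $v_c$ is $\mathcal{AW}$-continuous. Also $v_c\ge a|e|^2/2>0$.

**Upper bound.** Let $C$ be the compact range of $\mu^n$, and fix $\eta'>\eta$. For $z\in C$, let $t_z$ be $1+\eta$ times the minimum of $v_c$ on the fibre $\{\mu^n=z\}$. By Theorem 2 or 3, $|t_z/v_c-1|\le\eta$ on that fibre. By compactness, $|t_z/v_c(\mathbf X)-1|<\eta'$ whenever $\mu^n_{\mathbf X}$ lies in a small enough neighbourhood of $z$.

A finite partition of unity combines these constants into a continuous function $\varphi$ on $C$ with $|\varphi(\mu^n_{\mathbf X})/v_c(\mathbf X)-1|<\eta'$ for all $\mathbf X$. Approximating $\varphi$ uniformly and letting $\eta'\downarrow\eta$ gives $\operatorname{err}_n(c)\le\eta$.

**Lower bound.** Take the pair $\mathbf X^\pm$ and the cost from B.2 or B.4. The probability space is finite. For $t\ge1$, let $\zeta_t^\pm$ label the atoms of $\mathcal F_t^\pm$ by distinct points of the cube. For small $\varepsilon>0$, the process $(1-\varepsilon)X_t+\varepsilon\zeta_t^\pm$ generates the filtration $\mathcal F^\pm$. It converges to $\mathbf X^\pm$ in $\mathcal{AW}$ as $\varepsilon\to0$.

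Suppose that $F\in\mathcal H_n$ has relative error at most $\eta'$ on naturally filtered processes. It is a continuous function of $\mu^n$ on $C$, and $\mu^n_{\mathbf X^+}=\mu^n_{\mathbf X^-}$. Passing to the limit gives

$$(1-\eta')\,v_c(\mathbf X^-)\le(1+\eta')\,v_c(\mathbf X^+).$$

The ratio of these two values equals $\rho$ in B.2 and approaches $\rho$ in B.4. Hence $\sup_c\operatorname{err}_n(c)\ge\eta$. $\square$

### B.6 Proof of Corollary 5

Let $h(x)$ be the minimiser of $c(x,\cdot)$, which is continuous in $x$. Put

$$\tilde c(x,u)=c(x,h(x)+u)-c(x,h(x)),\qquad \tilde e=(I-P)(e-h(X)).$$

Then $\tilde c$ satisfies the conditions of Sec. 2.3, and

$$v_c=\mathbb E\,c(X,h(X))+\min_{u\in\tilde e+\operatorname{ran}P}\mathbb E\,\tilde c(X,u).$$

The first term is nonnegative and is the same for both processes, so it suffices to compare the second terms. By (P2), $\tilde e$ is the same element of $\mathcal L_1$ for both processes, and both projections annihilate it. If $\tilde e=0$, both minima vanish.

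Otherwise, repeat B.3 with $\tilde e$ in place of $e$ and with the $n-1$ spaces $\mathcal L_1,\dots,\mathcal L_{n-1}$. This gives the factor $\coth^2(2(n-1)\theta)$.

In the quadratic case, $\langle\tilde e,G^k\tilde e\rangle$ is a combination of chains with at most $k+2$ functions. These moments agree for $k<2^n-2$, so the upper bound in B.2 applies with $m=2^n-2$. $\square$
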